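# A local-to-global principle for decoupled linear autopilots of a quadrotor with reversible thrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hover linearization of a quadrotor splits into four channels, for which linear compensators are designed separately. For the rigid body model with unbounded inputs and thrust of either sign, we show that every such design that stabilizes the linearization, whatever its order, extends to an almost globally stabilizing controller. The extension is given in closed form, adds no states, leaves the linearization unchanged and needs no time-scale separation. Moreover, a quadratic Lyapunov function of the linear position loops, extended to an ambient Euclidean space, satisfies the same dissipation identity along every nonlinear trajectory. A second theorem covers two identical lateral compensators with direct rate damping. There the thrust and torque commands can be affine in body coordinates, provided a thrust gain is large and the heading loop is sufficiently damped. This result extends, by a feedback integrator, to all attitude matrices of positive determinant.

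## I. Introduction

Quadrotor autopilots are commonly designed one channel at a time, by applying PID, LQG or $H_\infty$ methods to the hover linearization. The resulting guarantee is local. Continuous feedback cannot give global asymptotic stability on $SO(3)$ [1], so the best one can ask for is convergence from almost every initial state.

Results of that kind rely on controllers built for the purpose. The geometric controller of [2] steers the thrust axis towards a commanded force, which is assumed not to vanish. Cascade and backstepping designs with almost global guarantees are given in [3]–[6]. They leave freedom in the position loop, but do not start from a given linear design for the whole vehicle. General methods for prescribing local behaviour apply to strict-feedback systems [7], or combine the local controller with a separately designed global one [8], [9].

Chang [10] proposed embedding the state manifold in Euclidean space, making it attractive with a feedback integrator [11], and designing linear controllers there. He obtained local results for the rigid body and the quadrotor. Tejaswi, Sukumar and Banavar [12] then showed that, for the fully actuated rigid body, the linear PD law with scalar gains is almost globally stabilizing. Their proof uses a quadratic function on the ambient space as a height function in the sense of [13]. This raises the question of whether such a passage from local to global survives underactuation and arbitrary compensator dynamics.

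We answer this question for a quadrotor with unbounded inputs and reversible thrust.

- Theorem 1 extends **every** decoupled linear autopilot that stabilizes the linearization to an almost globally stabilizing controller. Linear stability is the only condition on the four compensators.
- Theorem 2 removes the nonlinear terms from the thrust and torque commands when the lateral compensators are identical and have direct rate damping. The altitude and heading gains are then restricted. In particular, static affine feedback can place the lateral poles at any stable location with an almost global domain of attraction.

To our knowledge, neither statement was previously known.

The construction runs the linear closed loop in the ambient space and projects it onto the constraint that the thrust axis has unit length. The metric used is the inverse of a controllability Gramian. Certain entries of this Gramian vanish for every stable design. As a result, the projection requires a force only along the thrust axis, which is the force the vehicle can produce.

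Projection in a quadratic metric is Gauss's principle of least constraint [14], and zero patterns in Gramians of integrator chains are classical. Changing the metric by feedback is the idea behind kinetic energy shaping, which gave almost global stabilization of the planar VTOL aircraft in [15]. Our treatment of the altitude channel uses a point displaced along the thrust axis, in the spirit of [16].

Section II describes the linear designs. Section III contains the two theorems, and Section IV gives an example.

### Notation

- $|\cdot|$ is the Euclidean norm of a vector or matrix, and $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$. The hat map satisfies $\hat\Omega a=\Omega\times a$.
- Bold symbols such as $\mathbf e_v$ denote coordinate vectors in the state space of a channel. Subscripts select the corresponding entries or rows.
- $O(\ell)$ denotes a quantity bounded by $C\ell$ at **all** states, where $C$ depends only on the given linear design.

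## II. Stabilization of a quadrotor using linearization

Choose the unit of length so that the gravitational acceleration is one. The quadrotor is the system

$$
\dot x=v,\qquad \dot v=fRe_3-e_3,\qquad \dot R=R\hat\Omega,\qquad \dot\Omega=u+\rho\,\Omega_3\,\Omega\times e_3, \tag{1}
$$

with $x,v,\Omega\in\mathbb R^3$, $R\in SO(3)$, and inputs $f\in\mathbb R$, $u\in\mathbb R^3$. The value $\rho=0$ describes a body of any known inertia after cancellation of the gyroscopic torque, as in [10], [12]. The value $\rho=1-J_3/J_1$ describes a body of inertia $\operatorname{diag}(J_1,J_1,J_3)$ without cancellation. *Hover* is the state $x=v=\Omega=0$, $R=I$, with all compensator states zero.

Put

$$
n=Re_3,\qquad \eta=n-e_3,\qquad \omega=\dot n=R(\Omega\times e_3),\qquad K=|\omega|^2,\qquad \psi=-R_{12}.
$$

Then $|n|=1$ and $n\cdot\omega=0$. Since $R(\Omega-\Omega_3e_3)=n\times\omega$, differentiation gives

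$$
\begin{aligned}
\dot v&=\eta+(f-1)n,\\
\dot\omega&=R(u\times e_3)-Kn+B\,n\times\omega,\qquad B=(1-\rho)\Omega_3,\\
\dot\psi&=R_{11}\Omega_3-R_{13}\Omega_1,\qquad \dot R_{11}=-\psi\Omega_3-R_{13}\Omega_2 .
\end{aligned}\tag{2}
$$

At hover, $\eta_3$ and $\omega_3$ vanish to first order. With $(y_1,y_2)=(u_2,-u_1)$, the linearization consists of four channels:

$$
\begin{aligned}
&\text{lateral }(i=1,2): && \dot x_i=v_i,\quad \dot v_i=\eta_i,\quad \dot\eta_i=\omega_i,\quad \dot\omega_i=y_i,\\
&\text{altitude}: && \dot x_3=v_3,\quad \dot v_3=f-1,\\
&\text{heading}: && \dot\psi=\Omega_3,\quad \dot\Omega_3=u_3 .
\end{aligned}\tag{3}
$$

**Definition 1.** A *decoupled linear autopilot* consists of one finite-dimensional linear time-invariant compensator for each channel of (3). Each reads some or all states of its own channel and sets that channel's input. Their states $z_1,\dots,z_4$ may have any dimensions, including zero. We denote the closed-loop matrices by

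- $A_i$, acting on $X_i=(x_i,v_i,\eta_i,\omega_i,z_i)$, for $i=1,2$;
- $F$, acting on $(x_3,v_3,z_3)$;
- $H$, acting on $X_4=(\psi,\Omega_3,z_4)$.

The autopilot is *stabilizing* if these four matrices are Hurwitz.

## III. Ambient formulation using Lyapunov-like functions

### A. Preliminaries

We use two known results for smooth vector fields on a manifold.

**Proposition 1** (special case of [13, Theorem 6]). *Suppose that the limit set of a precompact forward trajectory lies in a closed embedded submanifold $\mathcal S$. Let $V$ be $C^1$ near $\mathcal S$, with $\dot V\le0$ on $\mathcal S$. If $\dot V$ has finitely many zeros on $\mathcal S$, the trajectory converges to one of them.*

**Proposition 2** (consequence of the center-stable manifold theorem [17, Theorem III.7]). *If the Jacobian at an equilibrium has an eigenvalue with positive real part, the set of states converging to that equilibrium has measure zero.*

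We next isolate the structure of a lateral channel.

**Definition 2.** A matrix $A$ acting on $X=(x,v,\eta,\omega,z)\in\mathbb R^{4+m}$ is a *chain matrix* if the first three entries of $AX$ are $v,\eta,\omega$. Let $N=\operatorname{diag}(1,0,0,1,I_m)$. A *normalized Gramian* of $A$ is a positive definite matrix $\Pi$ such that, for some $\kappa>0$,

$$
A\Pi+\Pi A^T=-2\kappa N,\qquad \Pi_{\eta\eta}=1. \tag{4}
$$

**Lemma 1.** *Every Hurwitz chain matrix has a normalized Gramian. For any chain matrix with a normalized Gramian $\Pi$,*

$$
g:=\Pi\mathbf e_\omega=(0,-1,0,\mu,\gamma),\qquad A\Pi\mathbf e_\eta=-g, \tag{5}
$$

*with $\mu>0$ and $\gamma\in\mathbb R^m$. Moreover, with $p=\Pi^{-1}X$ and $\ell=|Np|$,*

$$
X=\eta\,\Pi\mathbf e_\eta-\omega\,\Pi\mathbf e_v+O(\ell),\qquad
AX=\omega\,\Pi\mathbf e_\eta-\eta\,g+O(\ell). \tag{6}
$$

*Proof.* The kernel of $N$ is spanned by $\mathbf e_v$ and $\mathbf e_\eta$. Since $A^T\mathbf e_v=\mathbf e_\eta$ and $A^T\mathbf e_\eta=\mathbf e_\omega$, it contains no eigenvector of $A^T$, real or complex. Thus $(A,N)$ is controllable. For Hurwitz $A$, the Lyapunov equation therefore has a positive definite solution, and scaling $\kappa$ gives $\Pi_{\eta\eta}=1$.

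The $(v,v)$, $(\eta,\eta)$, $(x,\eta)$ and $(v,\eta)$ entries of (4) give

$$
\Pi_{v\eta}=0,\qquad \Pi_{\eta\omega}=0,\qquad \Pi_{v\eta}+\Pi_{x\omega}=0,\qquad \Pi_{\eta\eta}+\Pi_{v\omega}=0 .
$$

This proves the form of $g$. Applying (4) to $\mathbf e_\eta$ gives $A\Pi\mathbf e_\eta=-g$, and applying it to $\mathbf e_v$ gives $A\Pi\mathbf e_v=-\Pi\mathbf e_\eta$.

Finally, $X=p_v\Pi\mathbf e_v+p_\eta\Pi\mathbf e_\eta+O(\ell)$. The $\eta$ and $\omega$ entries show that $p_\eta=\eta+O(\ell)$ and $p_v=-\omega+O(\ell)$. This is the first formula in (6), and multiplication by $A$ gives the second. ∎

The altitude channel has no tilt variables, so we extend it to a chain in the ambient space. Let $b=(0,1,0,\dots,0)^T$, solve $F\Sigma+\Sigma F^T=-2I$, and put $j=\Sigma F^Tb+b$. Define a chain matrix $A_3$ on $X_3=(x_3,v_3,\eta_3,\omega_3,z_3)$ by

$$
\begin{gathered}
\chi=(x_3+\eta_3,\ v_3+\omega_3,\ z_3)-j\eta_3,\\
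(A_3X_3)_\omega=b^TF\chi-\eta_3-\omega_3,\qquad (A_3X_3)_z=(F\chi)_z .
\end{gathered}\tag{7}
$$

**Lemma 2.** *If $F$ is Hurwitz, then $A_3$ has a normalized Gramian with $\kappa=1$, $\mu=1$ and $\gamma=0$.*

The computation is in Appendix A.

For the heading channel, let $N_4=I-\mathbf e_\psi\mathbf e_\psi^T$. The pair $(H,N_4)$ is controllable because $H^T\mathbf e_\psi=\mathbf e_\Omega$. Hence there are $\Pi_4>0$ and $\kappa_4>0$ with

$$
H\Pi_4+\Pi_4H^T=-2\kappa_4N_4,\qquad h:=\Pi_4\mathbf e_\psi=(1,0,h_z). \tag{8}
$$

The first entry of $h$ is a normalization. The second vanishes by the $(\psi,\psi)$ entry of the equation.

### B. Quadrotor stabilization

Fix a stabilizing decoupled linear autopilot. For $i=1,2,3$, let $\Pi_i,\kappa_i,g_i,\mu_i,\gamma_i,N_i$ be the objects attached to $A_i$ above. Define

$$
y_i=(A_iX_i)_\omega,\qquad D=\operatorname{diag}(\mu_1,\mu_2,\mu_3),\qquad
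\lambda=\frac{n\cdot y+K}{n^TDn}. \tag{9}
$$

The denominator is at least $\min_i\mu_i>0$. The proposed controller is

$$
\begin{aligned}
f&=1+\lambda,\\
u&=e_3\times\big[R^T(y-\lambda Dn)-B\Omega\big]+(HX_4)_\Omega\,e_3,\\
\dot z_i&=(A_iX_i)_z-\lambda n_i\gamma_i\qquad(i=1,2,3),\\
\dot z_4&=(HX_4)_z+\big[(R_{11}-1)\Omega_3-R_{13}\Omega_1\big]h_z .
\end{aligned}\tag{10}
$$

It is a smooth function of the vehicle and compensator states.

**Theorem 1.** *For every stabilizing decoupled linear autopilot, the closed loop (1), (10), with $f\in\mathbb R$ and $u\in\mathbb R^3$ unconstrained, has the following properties.*

1. *The linearization of (10) at hover is the given autopilot. In particular, hover is exponentially stable.*
2. *Along every solution,*

$$
\frac{d}{dt}\sum_{i=1}^3\tfrac12X_i^T\Pi_i^{-1}X_i=-\sum_{i=1}^3\kappa_i\,|N_i\Pi_i^{-1}X_i|^2, \tag{11}
$$

   *exactly as along the linear systems $\dot X_i=A_iX_i$.*

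3. *There are four equilibria, one for each diagonal matrix in $SO(3)$. Every solution exists for all $t\ge0$ and converges to one of them.*
4. *Almost every solution converges exponentially to hover.*

*Proof.*

**Linearization.** To first order at hover, $\chi=(x_3,v_3,z_3)$. Since $\mu_3=1$, also $\lambda=y_3=b^TF\chi$ to first order. The terms $\lambda n_1$, $\lambda n_2$, $B\Omega$ and the bracket in $\dot z_4$ are of order at least two, and $\gamma_3=0$. Substitution in (10) gives the original four compensators. This proves item 1.

**Dissipation.** By (9), $n\cdot(y-\lambda Dn)=-K$. Therefore (2) and (10) give

$$
\dot v=\eta+\lambda n,\qquad \dot\omega=y-\lambda Dn .
$$

In view of (5), the first three channels satisfy

$$
\dot X_i=A_iX_i-\lambda n_i\,g_i,\qquad i=1,2,3. \tag{12}
$$

This is an autonomous system on the set $\{|n|=1,\ n\cdot\omega=0\}$. The contribution of its last term to the left side of (11) is

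$$
-\lambda\sum_{i=1}^3n_i\,X_i^T\Pi_i^{-1}g_i=-\lambda\sum_{i=1}^3n_i\omega_i=0 .
$$

Equation (4) now gives item 2. In particular, $X_1,X_2,X_3$ are bounded.

**Position and tilt.** Consider a trajectory of (12) on which the right side of (11) vanishes identically. Then $\mathbf e_\omega^T\Pi_i^{-1}X_i\equiv0$. Differentiating and using (6), we obtain

$$
0=\mathbf e_\omega^T\Pi_i^{-1}(A_iX_i-\lambda n_ig_i)=-\eta_i-\lambda n_i .
$$

Thus $(1+\lambda)n=e_3$. By continuity, $n$ is constantly $e_3$ or constantly $-e_3$, so $\omega=0$. By (6), only two points remain:

- the upright point $X_1=X_2=0$, $X_3=0$, where $\lambda=0$;
- the inverted point $X_1=X_2=0$, $X_3=-2\Pi_3\mathbf e_\eta$, where $\lambda=-2$.

Both are equilibria by (5). By LaSalle's principle, every solution of (12) converges to one of them.

**Heading.** Equations (2), (8) and (10) give

$$
\dot X_4=HX_4+(\dot\psi-\Omega_3)h . \tag{13}
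$$

Put $q=\Pi_4^{-1}X_4$ and $\ell_4=|N_4q|$. The form of $h$ implies

$$
q_\psi=\psi+O(\ell_4),\qquad X_4=\psi h+O(\ell_4),\qquad \Omega_3=O(\ell_4).
$$

Define $V=\tfrac12X_4^T\Pi_4^{-1}X_4-\tfrac12\psi^2+1-R_{11}$. Since $q^Th=\psi$, we find

$$
\dot V=-\kappa_4\ell_4^2+R_{13}\Omega_2 . \tag{14}
$$

Here $|\Omega_2|\le|\omega|$ is bounded and $V\le C(1+\ell_4^2)$. Hence $V$ and $X_4$ are bounded. The full solution is therefore bounded and exists for all $t\ge0$.

Its limit set lies in the closed embedded submanifold $\mathcal S$ on which $(X_1,X_2,X_3)$ is the upright or the inverted point. On $\mathcal S$ we have $R_{13}=0$ and $\dot\psi=O(\ell_4)$. From (8) and (13),

$$
\dot q=-H^Tq+O(\ell_4)+(\dot\psi-\Omega_3)\mathbf e_\psi ,
$$

so $\dot q_\Omega=-\psi+O(\ell_4)$. Adding a cross term as in [12], we get, on $\mathcal S$,

$$
\frac{d}{dt}\big(V+\epsilon\psi q_\Omega\big)\le-\kappa_4\ell_4^2-\epsilon\psi^2+C\epsilon\,\ell_4(|\psi|+\ell_4).
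$$

For small $\epsilon>0$, this is negative unless $X_4=0$. The conditions $X_4=0$ and $n=\pm e_3$ force $R$ to be diagonal. They define four points of $\mathcal S$, all of which are equilibria. Proposition 1 proves item 3.

**The undesired equilibria.** Each equilibrium other than hover has $n=-e_3$ or $R_{11}=-1$.

If $n=-e_3$, then $\lambda=-2$. The linearized equation for $X_1$ involves no other variables, and by (5) its matrix is

$$
A_1+2g_1\mathbf e_\eta^T=A_1\big(I-2\Pi_1\mathbf e_\eta\mathbf e_\eta^T\big).
$$

If $R_{11}=-1$, the linearization of (13) involves only $X_4$, and its matrix is

$$
H-2h\,\mathbf e_\Omega^T=\big(I-2h\,\mathbf e_\psi^T\big)H .
$$

In both cases the factor in parentheses has determinant $-1$ and the other factor is Hurwitz. The monic characteristic polynomial of the product is thus negative at zero, so it has a positive root. This root is an eigenvalue of the full Jacobian. Proposition 2, together with items 1 and 3, proves item 4. ∎

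**Remark 1.** Identity (11) also transfers quantitative information. Every ellipsoidal sublevel set of the quadratic function is forward invariant for the nonlinear vehicle, including those large enough to contain flips. For almost every initial state, the integral of the dissipation over $[0,\infty)$ equals the initial value of that function.

### C. Linear feedback with a feedback integrator

We now take the same Hurwitz chain matrix $A$ in both lateral channels. We assume that it has *direct rate damping*, meaning that

$$
d:=-A_{\omega\omega}>0 .
$$

For a static design this is automatic, since $d=-\operatorname{tr}A$. Let $\Pi,\kappa,g,\mu,\gamma$ be as in Lemma 1.

Use the body coordinates $\bar x=R^Tx$ and $\bar v=R^Tv$. Following [10], [11], extend (1) to all matrices $R$ with $\det R>0$:

$$
\begin{aligned}
\dot{\bar x}&=\bar x\times\Omega+\bar v, &\dot{\bar v}&=\bar v\times\Omega+fe_3-R^Te_3,\\
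\dot R&=R\hat\Omega-k_eR(R^TR-I),\quad &\dot\Omega&=u+\rho\,\Omega_3\,\Omega\times e_3 .
\end{aligned}\tag{15}
$$

The compensator state is $\bar z\in\mathbb R^{m\times3}$. Denote the resulting state space by $\mathfrak R$, and its invariant submanifold $\{R\in SO(3)\}$ by $\mathcal M$.

Let $\bar X$ be the $(4+m)\times3$ matrix obtained by stacking

$$
\bar x^T,\qquad \bar v^T,\qquad (e_3-R^Te_3)^T,\qquad (\Omega\times e_3)^T,\qquad \bar z .
$$

It is an affine function of the state. Consider the controller

$$
\begin{aligned}
\bar\lambda&=\mu^{-1}\mathbf e_\omega^T(A-k\Pi^{-1})\bar Xe_3,\qquad f=1+\bar\lambda,\\
u&=e_3\times(\bar X^TA^T\mathbf e_\omega)+(k_pR_{12}-k_d\Omega_3)e_3,\\
\dot{\bar z}&=\bar z\hat\Omega+(A\bar X)_z-\bar\lambda\,\gamma e_3^T .
\end{aligned}\tag{16}
$$

Both $f$ and $u$ are affine with constant gains. The only nonlinear term is $\bar z\hat\Omega$, which accounts for the rotation of the body frame and is absent for a static design.

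**Theorem 2.** *Let $A$ be a Hurwitz chain matrix with $d>0$. There is $k_0>0$, depending only on $A$, such that the following hold whenever*

$$
k\ge k_0,\qquad k_e,k_p>0,\qquad k_d>|1-\rho|\,k\,k_p .
$$

1. *Hover is exponentially stable for (15), (16). Both lateral channels of its linearization on $\mathcal M$ have matrix $A$.*
2. *Every solution in $\mathfrak R$ converges to one of four equilibria in $\mathcal M$.*
3. *Almost every solution in $\mathfrak R$, and almost every solution in $\mathcal M$, converges exponentially to hover.*

We first write the closed loop on $\mathcal M$ in the inertial frame. The matrix $X=\bar XR^T$ has rows $x^T,v^T,\eta^T,\omega^T$ and $z=\bar zR^T$. Put

$$
\begin{gathered}
p=\Pi^{-1}X,\qquad \ell=|Np|,\qquad p_\omega=p^T\mathbf e_\omega,\qquad y=X^TA^T\mathbf e_\omega,\\
\lambda=(n\cdot y+K)/\mu,\qquad T=\mu(\lambda-\bar\lambda)=K+k\,n\cdot p_\omega .
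\end{gathered}
$$

Checking each row against (2), (5) and (16) gives

$$
\dot X=AX-\lambda\,gn^T+T\,(g/\mu-\mathbf e_\omega)n^T+B\,\mathbf e_\omega(n\times\omega)^T . \tag{17}
$$

The last two terms destroy identity (11), so the height function must be modified. Define

$$
\begin{gathered}
\tau=e_3-n_3n,\qquad \delta=\kappa/\mu,\qquad \theta=\frac{\delta}{d+\delta}\in(0,1),\\
G=(T-\theta K)^2+\tfrac12\theta(1-\theta)K^2+K+|\tau|^2 .
\end{gathered}
$$

**Lemma 3.** *There is $k_0$, depending only on $A$, with the following property. For $k\ge k_0$ and $k_p,k_d>0$, there is a smooth function $W$ on $\mathcal M$ with compact sublevel sets such that*

$$
\dot W\le-\mathcal D,\qquad \mathcal D:=\ell^2+\tfrac14G+\frac{k_d}{2k_p}\Omega_3^2, \tag{18}
$$

*wherever $k|B|\le1$. The gradient of $W$ with respect to $(v,\Omega,z)$ is bounded by a constant multiple of $1+\mathcal D$.*

The function is constructed in Appendix B.

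*Proof of Theorem 2.*

**Reduction to $\mathcal M$.** Write $R=PQ$, with $P$ positive definite and $Q\in SO(3)$. Substitution and uniqueness of solutions show that

$$
\dot P=-k_eP(P^2-I),\qquad \dot Q=Q\hat\Omega .
$$

The eigenvectors of $P$ are constant, and its eigenvalues tend exponentially to one. Thus $R$ is bounded. In the equations for $\bar x,\bar v,\Omega,\bar z$, each quadratic term is orthogonal to the variable being differentiated. These variables therefore grow at most exponentially, and the solution exists for all $t\ge0$.

The variables $(Q\bar x,Q\bar v,Q,\Omega,\bar zQ^T)$ satisfy the inertial-frame closed loop on $\mathcal M$, with additive errors in the equations for $v,\Omega,z$. Since $R$ enters the corresponding equations of (15), (16) affinely, these errors are bounded by a constant multiple of $|P-I|$.

**Convergence.** From $\dot\Omega_3=k_pR_{12}-k_d\Omega_3$ we get $\limsup|\Omega_3|\le k_p/k_d$. Hence $k|B|<1$ for large $t$. Evaluate $W$ at the variables just introduced. For large $t$, Lemma 3 gives

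$$
\dot W\le-\mathcal D+C'|P-I|(1+\mathcal D)\le C'|P-I| .
$$

The last expression is integrable. Therefore the solution is bounded and $W$ has a limit.

The limit set is a connected invariant subset of $\mathcal M\cap\{k|B|\le1\}$ on which $W$ is constant. By (18), $\ell$, $\omega$, $\tau$ and $\Omega_3$ vanish there. Invariance gives $R_{12}=0$. Thus $R$ is diagonal, and $X=\Pi\mathbf e_\eta\eta^T$ by (6). These are four points, all equilibria by (5) and (17). This proves item 2.

**Stability.** The linearization on $\mathcal M$ at hover is block diagonal. Its lateral blocks equal $A$, and its heading polynomial is $s^2+k_ds+k_p$.

Its altitude block is the exact dynamics on the invariant set of vertical flights, where $R=I$, $\Omega=0$ and the first two columns of $X$ vanish. This is a linear system whose solutions all tend to zero by item 2, so it is Hurwitz. Transversally to $\mathcal M$, the linearization of the equation for $P$ is multiplication by $-2k_e$. This proves item 1.

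At an equilibrium with $n=-e_3$, we have $T=0$ and $\lambda=-2$. The lateral matrix is then $A+2g\mathbf e_\eta^T$, which has a positive eigenvalue, as shown for Theorem 1. If $R_{11}=-1$, the heading polynomial is $s^2+k_ds-k_p$, which has a positive root. Since $\mathcal M$ is invariant, these are also eigenvalues of the Jacobian on $\mathfrak R$. Proposition 2, applied on each space, proves item 3. ∎

Taking $m=0$ and $A$ a companion matrix gives the following consequence. Its converse direction is immediate from linearization.

**Corollary 1.** *Consider static feedback laws for (1) that are affine in $(R^Tx,R^Tv,R,\Omega)$ and make hover exponentially stable and almost globally attractive. A monic real quartic occurs as the characteristic polynomial of both lateral channels under such a law if and only if it is Hurwitz.*

## IV. Example

Place all twelve poles at $-1$, so that there is no separation between attitude and position time scales. For $i=1,2$, we have $y_i=-(x_i+4v_i+6\eta_i+4\omega_i)$, and (4) is solved by

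$$
\Pi_i=\begin{bmatrix}49&-8&-3&0\\-8&3&0&-1\\-3&0&1&0\\0&-1&0&3\end{bmatrix},\qquad \kappa_i=8 .
$$

For the altitude polynomial $(s+1)^2$, we find $j=(-1,0)^T$, and (7) gives $y_3=-(x_3+2v_3+3\eta_3+3\omega_3)$. With $D=\operatorname{diag}(3,3,1)$ and $\rho=0$, the controller of Theorem 1 is

$$
\begin{gathered}
\lambda=\frac{n\cdot y+\Omega_1^2+\Omega_2^2}{3-2n_3^2},\qquad f=1+\lambda,\\
u=e_3\times\big[R^T(y-\lambda Dn)-\Omega_3\Omega\big]+(R_{12}-2\Omega_3)e_3 .
\end{gathered}
$$

For Theorem 2, we have $\Pi^{-1}\mathbf e_\omega=\tfrac1{16}(1,5,3,7)^T$. Writing $\bar\eta=e_3-R^Te_3$, the affine law with the same lateral poles is

$$
\begin{aligned}
f&=1-\tfrac13(\bar x_3+4\bar v_3+6\bar\eta_3)-\tfrac{k}{48}(\bar x_3+5\bar v_3+3\bar\eta_3),\\
u&=-e_3\times(\bar x+4\bar v+6\bar\eta+4\,\Omega\times e_3)+(k_pR_{12}-k_d\Omega_3)e_3,
\end{aligned}
$$

with $k,k_p,k_d$ as in that theorem.

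## V. Conclusions

For the quadrotor with unbounded inputs and reversible thrust, every stabilizing decoupled linear autopilot has an explicit almost global extension. Computing it requires one Lyapunov equation per channel. With identical, directly damped lateral loops, affine thrust and torque commands suffice, at the cost of restricting the altitude and heading gains. The proofs do not cover thrust of one sign, input saturation, actuator dynamics, or compensators that couple different channels.

## Appendix

### A. Calculation of the altitude Gramian

We prove Lemma 2, dropping the channel index from the states. The equation for $\Sigma$ gives $b^T\Sigma F^Tb=-1$, so $b^Tj=0$. The second entry of $\chi$ is therefore $v+\omega$, which is also the first entry of $F\chi$.

Let $M$ be the invertible linear map $X\mapsto(\chi,\eta,\omega)$. In these coordinates, $\dot X=A_3X$ reads

$$
\dot\chi=F\chi-(b+j)\omega,\qquad \dot\eta=\omega,\qquad \dot\omega=b^TF\chi-\eta-\omega .
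$$

Call this matrix $\tilde A$, and put $\tilde\Pi=\operatorname{diag}(\Sigma,1,1)>0$. Since $\Sigma F^Tb-(b+j)=-2b$,

$$
\tilde A\tilde\Pi+\tilde\Pi\tilde A^T=-2\begin{bmatrix}I&0&b\\0&0&0\\b^T&0&1\end{bmatrix}=-2MNM^T .
$$

The last equality holds because $M\mathbf e_\omega=(b,0,1)$, while $M$ sends the $x$ and $z$ coordinate vectors to the remaining coordinate vectors of $\chi$.

Thus $\Pi_3=M^{-1}\tilde\Pi M^{-T}$ solves the Lyapunov equation in (4) with $\kappa=1$. Since $M$ preserves the coordinates $\eta$ and $\omega$, we have $(\Pi_3)_{\eta\eta}=1$ and

$$
\Pi_3\mathbf e_\omega=M^{-1}(0,0,1)=\mathbf e_\omega-\mathbf e_v .
$$

Hence $\mu=1$ and $\gamma=0$. ∎

### B. Calculation of the height function and its derivative

We prove Lemma 3. The constants $C$, and those implied by $O(\cdot)$, depend only on $A$. In particular, they do not depend on $k$. We use the relations

- $|\tau|^2=1-n_3^2\le1$, $\ \tau\cdot n=0$, $\ \tau\cdot\eta=-|\tau|^2$;
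- $\omega_3=\tau\cdot\omega$, $\ |\dot\tau|\le2|\omega|$;
- $K+|T|+|\omega|+|\tau|\le C\sqrt G$.

Applying (6) to each column of $X$ gives

$$
AX=\Pi\mathbf e_\eta\,\omega^T-g\,\eta^T+O(\ell),\qquad |X|\le C(1+\ell+|\omega|). \tag{19}
$$

In particular, $U:=y+\mu\eta=O(\ell)$. The $\omega$ row of (17) becomes

$$
\dot\omega=U-(n\cdot U)n+\mu\tau-Kn+B\,n\times\omega . \tag{20}
$$

**The quadratic term.** Let $W_0=\tfrac12\operatorname{tr}(X^T\Pi^{-1}X)$. We have $g^Tp\,n=\omega\cdot n=0$ and $k\,n\cdot p_\omega=T-K$. Therefore (4) and (17) give

$$
k\dot W_0=-k\kappa\ell^2-T(T-K)+kB\,p_\omega\cdot(n\times\omega). \tag{21}
$$

**A squared energy.** To control the product $KT$ in (21), put $E=\tfrac12K-n\cdot U$. Since $\lambda=-\eta\cdot n+K/\mu+O(\ell)$, equations (17) and (19) give

$$
\dot Xn=-Kg/\mu+T(g/\mu-\mathbf e_\omega)+O(\ell).
$$

By (4), $\mathbf e_\omega^TAg=-\kappa$. Hence

$$
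n\cdot\dot U=\mathbf e_\omega^TA\dot Xn=\delta K+(d-\delta)T+O(\ell).
$$

By (20), $\tfrac12\dot K=\omega\cdot U+\mu\omega_3$. It follows that

$$
\dot E=-\delta K-(d-\delta)T+\mu\omega_3+O(\ell).
$$

Multiplying by $2E=K+O(\ell)$, we obtain

$$
\frac{d}{dt}\frac{E^2}{d+\delta}\le-\theta K^2-(1-2\theta)KT+\frac{\mu}{d+\delta}K^{3/2}|\tau|+C\ell(\ell+\sqrt G). \tag{22}
$$

The terms quadratic in $(K,T)$ in (21) and (22) add up to

$$
-(T-\theta K)^2-\theta(1-\theta)K^2 .
$$

This is negative definite because $d>0$.

**Two cross terms.** From (20), $\omega_3^2\le K|\tau|^2$ and $n_3^2=1-|\tau|^2$, we get

$$
\frac{d}{dt}(n_3\omega_3)\le-K+(2K+\mu)|\tau|^2+C\ell\sqrt G+|B|G. \tag{23}
$$

By (17) and (19), $\dot p_\omega$ equals $-\eta+O(\ell)+O(|B||\omega|)$ plus a multiple of $n$. Since $|p_\omega|\le\ell$,

$$
\frac{d}{dt}(-\tau\cdot p_\omega)\le-|\tau|^2+C\ell\sqrt G+C|B|G. \tag{24}
$$

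By Young's inequality and $|\tau|\le1$, there is $L>1$, depending only on $A$, such that

$$
\frac{\mu}{d+\delta}K^{3/2}|\tau|+(2K+\mu)|\tau|^2\le\tfrac12\theta(1-\theta)K^2+(L-1)|\tau|^2 .
$$

Define

$$
W_1=kW_0+\frac{E^2}{d+\delta}+n_3\omega_3-L\,\tau\cdot p_\omega .
$$

Adding (21), (22), (23) and $L$ times (24) gives

$$
\dot W_1\le-k\kappa\ell^2-G+C\ell(\ell+\sqrt G)+k|B|\,\ell\sqrt G+C|B|G .
$$

With this value of $C$, set

$$
k_0=\max\Big\{4C,\ \frac{1+C+(C+1)^2}{\kappa}\Big\}.
$$

If $k\ge k_0$ and $k|B|\le1$, then $C|B|\le\tfrac14$. Also $(C+1)\ell\sqrt G\le\tfrac14G+(C+1)^2\ell^2$. Consequently,

$$
\dot W_1\le-\ell^2-\tfrac12G .
$$

**The heading term.** Let $V=\Omega_3^2/(2k_p)+1-R_{11}$. Since $|R_{13}|\le|\tau|$ and $|\Omega_2|\le|\omega|$,

$$
\dot V=-\frac{k_d}{k_p}\Omega_3^2+R_{13}\Omega_2\le-\frac{k_d}{k_p}\Omega_3^2+\tfrac12G .
$$

Thus $W=W_1+\tfrac12V$ satisfies (18).

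The term $kW_0$ is positive definite in $X$, the two cross terms grow at most linearly in $X$, and $V\ge\Omega_3^2/(2k_p)$. Hence $W$ has compact sublevel sets.

Finally, for fixed gains, the gradient of $W$ in $(v,\Omega,z)$ is bounded by a constant multiple of

$$
1+|X|+|\Omega_3|+|E|(1+|\omega|).
$$

By (19) and $|E|\le K+C\ell$, this is bounded by a constant multiple of $1+\mathcal D$. ∎
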